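\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sylvester equations with a contractive coefficient: short proofs of lifting and singular value decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $AX-XB=C$, where $A$ is a Hilbert space contraction and the spectrum of $B$ lies outside the closed unit disk. Clou\^atre, Klippenstein and Slevinsky lifted this equation to unitary dilations of $A$. They deduced that the singular values of $X$ decay exponentially when $C$ has finite rank and $B$ is self-adjoint with spectrum in $(1,\infty)$. We give short, self-contained proofs of these results. One telescoping series yields both the finite and the infinite lifting theorem. The decay estimate follows, with a better exponent, from two algebraic identities and one Riemann sum. Its proof uses no dilations, spectral sets or elliptic functions.
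\end{abstract}

\maketitle

\section{Introduction}

Many discretized partial differential equations take the form of a Sylvester equation
\begin{equation}\label{eq:syl}
AX-XB=C.
\end{equation}
The right-hand side often has low rank, and one would like to know that $X$ is then close to an operator of low rank. The general theory of \eqref{eq:syl} is surveyed in \cite{BR}.

We fix Hilbert spaces $\cH,\cH'$ and bounded operators $A\in\cB(\cH')$, $B\in\cB(\cH)$ and $C,X\in\cB(\cH,\cH')$ satisfying \eqref{eq:syl}. We write $\sigma(B)$ for the spectrum of $B$, and put
\[
s_\ell(X)=\inf\{\norm{X-R}:\rank R<\ell\},\qquad \ell\geq1.
\]
For compact $X$ these numbers are the singular values. To an interval $[a,b]\subset(1,\infty)$ we attach the quantities
\begin{equation}\label{eq:constants}
\gamma=\left[\frac{(a+1)(b-1)}{(a-1)(b+1)}\right]^2,\qquad
\lambda=\frac{\ln\gamma}{4},\qquad
\rho_m=\exp\left(-\frac{2(m-\lambda)_+}{1+\lambda}\right),
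\end{equation}
where $x_+=\max\{x,0\}$.

Beckermann and Townsend \cite[Theorem 2.1]{BT} bounded the singular values of $X$ for normal matrices $A$ and $B$. Clou\^atre, Klippenstein and Slevinsky \cite{CKS} dealt with a non-normal $A$ by passing to its standard unitary dilations $U_n\in\cB(\cK_n)$, $2\leq n\leq\infty$. These dilations and the embeddings $J:\cH'\to\cK_n$ are recalled in Section \ref{S:prelim}. The next statement collects their two main theorems and the resulting decay estimate.

\begin{theorem}[{\cite[Theorems 4.1 and 4.2, Corollary 4.3]{CKS}}]\label{T:CKS}
Suppose that $\norm A=1$ and $\sigma(B)\subset\{z:|z|>1\}$.
\begin{enumerate}[{\rm (i)}]
\item Given $\epsilon>0$, there are $n<\infty$ and $Y,Z\in\cB(\cH,\cK_n)$ with $J^*Y=X$, $\norm{Z-Y}<\epsilon$ and $U_nZ-ZB=JC$.
\item There is $Y\in\cB(\cH,\cK_\infty)$ with $J^*Y=X$, $U_\infty Y-YB=JC$ and
\[
\norm{Y-JX}\leq\norm X\sum_{j=1}^\infty\|B^{-j}\|.
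\]
The inequality is strict if $X\neq0$, and $Y$ is compact if $X$ is.
\item If $B$ is self-adjoint, $\sigma(B)\subset[a,b]\subset(1,\infty)$ and $\rank C=v<\infty$, then for all $k,\ell\geq1$,
\[
s_{\ell+2vk}(X)\leq4\left[s_\ell(X)+\frac{\norm X}{a-1}\right]\exp\left(-\frac{\pi^2k}{\ln(16\gamma)}\right).
\]
\end{enumerate}
\end{theorem}

The condition $X\ne0$, which strictness plainly requires, is left implicit in \cite{CKS}. In (iii) we have cleared the denominator $s_\ell(X)$.

In \cite{CKS}, parts (i) and (ii) have separate constructions, and the first involves solving two auxiliary Sylvester equations. Part (iii) is then obtained from (ii), the theorem of Beckermann and Townsend, a compactness lemma, a perturbation lemma, and a bound for the Zolotarev numbers of two intervals. That last bound rests on the theory of elliptic functions.

A shorter route to (iii) can already be assembled from the literature. The estimate of Beckermann and Townsend extends to spectral sets \cite[Corollary 2.2]{BT}, and the closed unit disk is a spectral set for $A$ by von Neumann's inequality \cite{vN}. This removes the lifting and the term $\norm X/(a-1)$. The explicit rate, however, still comes from Zolotarev's extremal function, through a theta product and estimates for the Gr\"otzsch ring function \cite[Section 3]{BT}.

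We prove all of Theorem \ref{T:CKS} without these tools. Parts (i) and (ii) are read off from a single series. Under the hypotheses of (iii), we show directly that
\begin{equation}\label{eq:main}
s_{\ell+vm}(X)\leq\rho_m\,s_\ell(X),\qquad \ell,m\geq1,
\end{equation}
and the case $m=2k$ is stronger than (iii). The main point is a choice of rational function whose size can be estimated by one Riemann sum.

Several ingredients are classical. Geometrically spaced parameters go back to Peaceman and Rachford \cite{PR}, and Penzl \cite{Penzl} used explicit suboptimal parameters to prove decay for symmetric Lyapunov equations. Estimating the resulting product by $(1-x)/(1+x)\leq e^{-2x}$ is Newman's idea \cite{Newman}. We repeat the extreme parameters so as to imitate the measure, uniform with an atom at each end, whose potential for the exponential kernel is constant on an interval; see \cite{Willerton} for this measure. The passage from a rational function to singular values is that of \cite{BT}. Our contribution is to combine these ideas in a way that loses nothing against the constants of Theorem \ref{T:CKS}.

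Section \ref{S:zol} contains the scalar estimate, and Section \ref{S:prelim} the operator theoretic facts. Theorem \ref{T:CKS} is proved in Section \ref{S:lift}. In Section \ref{S:adi} we apply the same facts to the alternating direction implicit (ADI) method.

\section{Zolotarev numbers}\label{S:zol}

For $\beta>1$, put
\[
\psi_\beta(z)=\frac{\beta-z}{\beta z-1},\qquad \varphi_\beta(z)=\frac{\beta z-1}{\beta-z}.
\]
We need a product of the functions $\psi_\beta$ that is small on $[a,b]$.

\begin{theorem}\label{T:scalar}
For $1<a\leq b$ and $m\geq1$, there are $\beta_1,\dots,\beta_m\in[a,b]$ such that
\[
\prod_{j=1}^m|\psi_{\beta_j}(z)|\leq\rho_m,\qquad z\in[a,b].
\]
\end{theorem}

\begin{proof}
Write $b=\coth c$ and $a=\coth d$, so that $0<c\leq d$ and $d-c=\lambda$. Let $p(u)$ be the point of $[c,d]$ nearest to $u$. Cut $[c-\frac12,d+\frac12]$ into $m+1$ cells of length $h=(1+\lambda)/(m+1)$, let $u_1,\dots,u_m$ be the interior division points, and set
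\[
\beta_j=\coth p(u_j).
\]
Fix $z=\coth t$ with $t\in[c,d]$, and put $g(u)=e^{-2|t-p(u)|}$. The subtraction formula for $\tanh$ gives
\begin{equation}\label{eq:newman}
|\psi_{\beta_j}(z)|=\tanh|t-p(u_j)|=\frac{1-g(u_j)}{1+g(u_j)}\leq e^{-2g(u_j)},
\end{equation}
where the inequality holds because $\ln\frac{1+x}{1-x}=2(x+x^3/3+\cdots)\geq2x$ for $0\leq x<1$. Next,
\[
\int_{c-1/2}^t g(u)\,du=\tfrac12e^{-2(t-c)}+\tfrac12\bigl(1-e^{-2(t-c)}\bigr)=\tfrac12,
\]
and likewise the integral over $[t,d+\frac12]$ equals $\frac12$.

Set aside one cell containing $t$; on it $g\leq1$. On each of the other $m$ cells, $g$ is largest at the endpoint nearest to $t$, and these endpoints are $u_1,\dots,u_m$, each occurring once. Therefore
\[
1=\int_{c-1/2}^{d+1/2}g(u)\,du\leq h+h\sum_{j=1}^m g(u_j).
\]
Thus the positive number $\sum_jg(u_j)$ is at least $1/h-1=(m-\lambda)/(1+\lambda)$. Multiplying the inequalities \eqref{eq:newman} finishes the proof.
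\end{proof}

The next lemma serves only to compare $\rho_m$ with the constant in Theorem \ref{T:CKS}.

\begin{lemma}\label{L:compare}
For $1<a\leq b$ and $m\geq1$, we have $\rho_m\leq4e^{-\theta m}$, where $\theta=\pi^2/(2\ln(16\gamma))$.
\end{lemma}

\begin{proof}
Since $\theta=\pi^2/(8(\lambda+\ln2))$ and $\pi^2<16\ln2<16$, we have $\theta<2/(1+\lambda)$ and $\theta\lambda<\ln4$. Hence $\rho_m\leq e^{-\theta(m-\lambda)_+}\leq e^{\theta\lambda}e^{-\theta m}\leq4e^{-\theta m}$.
\end{proof}

Recall that the Zolotarev number $Z_m(E,F)$ is the infimum of $\sup_E|r|/\inf_F|r|$ over rational functions $r$ of degree at most $m$. As $|\psi_\beta|=1$ on the unit circle $\mathbb T$, we have shown that $Z_m([a,b],\mathbb T)\leq\rho_m\leq 4e^{-\theta m}$. For even $m$ this contains \cite[Corollary 2.3]{CKS}.

\section{Operator theoretic preliminaries}\label{S:prelim}

In this section we assume that $\norm A\leq1$.

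\subsection{Dilations}

Let $D=(I-A^*A)^{1/2}$ and $D_*=(I-AA^*)^{1/2}$. For $2\leq n<\infty$, let $\cK_n$ be the direct sum of $n$ copies of $\cH'$, and put
\[
U_n(x_1,\dots,x_n)=(Ax_1+D_*x_n,\ Dx_1-A^*x_n,\ x_2,\dots,x_{n-1}).
\]
On $\cK_\infty=\ell^2(\cH')\oplus\ell^2(\cH')$, put
\[
U_\infty=\begin{pmatrix}V&I-VV^*\\0&V^*\end{pmatrix},\qquad\text{where}\quad V(x_1,x_2,\dots)=(Ax_1,Dx_1,x_2,\dots).
\]
These classical dilations (see \cite{LS,SNF}) are denoted by $U_{n,A}$ and $U_A$ in \cite{CKS}. They are unitary, because $AD=D_*A$ and $V$ is an isometry.

Coordinates in $\cK_\infty$ will always refer to the first summand. For every $n$, let $J:\cH'\to\cK_n$ be the inclusion as the first coordinate, and let $\Delta=U_nJ-JA$. Then $\Delta x=(0,Dx,0,\dots)$, so $\norm\Delta\leq1$. Each application of $U_n$ moves this entry one place to the right, as long as there is room:
\begin{equation}\label{eq:shift}
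U_n^{j-1}\Delta x\ \text{ has $Dx$ in coordinate $j+1$ and zeros elsewhere,}\qquad 1\leq j<n.
\end{equation}

\subsection{Sylvester equations}

Part (a) of the next lemma is the elementary M\"obius case of von Neumann's inequality. Part (b) is the identity behind one step of the ADI method.

\begin{lemma}\label{L:step}
Let $\beta>1$, and suppose that $\beta B-I$ is invertible. Then
\begin{enumerate}[{\rm (a)}]
\item $\norm{\varphi_\beta(A)}\leq1$;
\item $X-\varphi_\beta(A)X\psi_\beta(B)$ has the same rank as $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\beta I-A$ is invertible since $\norm A<\beta$. Expanding, we find
\begin{align*}
\norm{(\beta I-A)y}^2-\norm{(\beta A-I)y}^2&=(\beta^2-1)\bigl(\norm y^2-\norm{Ay}^2\bigr)\geq0,\\
(\beta I-A)X(\beta B-I)-(\beta A-I)X(\beta I-B)&=(1-\beta^2)(AX-XB).
\end{align*}
For (a), take $y=(\beta I-A)^{-1}x$ in the first line. For (b), multiply the second line by $(\beta I-A)^{-1}$ on the left and by $(\beta B-I)^{-1}$ on the right.
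\end{proof}

\section{Lifting Sylvester equations}\label{S:lift}

The operator $JX$ solves the lifted equation up to the error $\Delta X$. We cancel this error with the usual geometric series for Sylvester equations (compare \cite[Theorem 9.1]{BR}), which works for finite and infinite $n$ alike.

\begin{theorem}\label{T:lift}
Suppose that $\norm A\leq1$ and $\sigma(B)\subset\{z:|z|>1\}$. For each $2\leq n\leq\infty$ there are $Y,Z\in\cB(\cH,\cK_n)$, compact if $X$ is compact, such that
\[
J^*Y=X,\qquad U_nZ-ZB=JC,\qquad \norm{Z-Y}\leq\norm X\sum_{j\geq n}\|B^{-j}\|.
\]
For $n=\infty$, we have $Y=Z$ and $\norm{Y-JX}\leq\norm X\bigl(\sum_{j\geq1}\|B^{-j}\|^2\bigr)^{1/2}$.
\end{theorem}

\begin{proof}
The spectral radius of $B^{-1}$ is less than $1$, so $\sum_j\|B^{-j}\|<\infty$. Define
\[
E=\sum_{j=1}^\infty U_n^{j-1}\Delta XB^{-j},\qquad Z=JX+E,\qquad Y=Z-JJ^*E.
\]
The series converges in norm, so these operators are compact if $X$ is. Clearly $J^*Y=X$. Telescoping gives $U_nE-EB=-\Delta X$, whence
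\[
U_nZ-ZB=(U_nJ-\Delta)X-JXB=J(AX-XB)=JC.
\]
By \eqref{eq:shift}, $J^*$ annihilates the terms of $E$ with $j<n$. This gives the bound on $\norm{Z-Y}=\norm{J^*E}$. If $n=\infty$, then $J^*E=0$, and \eqref{eq:shift} shows that $\norm{Ex}^2=\sum_j\|DXB^{-j}x\|^2$ for $x\in\cH$. The last assertion follows.
\end{proof}

Taking $n$ finite and large proves Theorem \ref{T:CKS}(i). Taking $n=\infty$ proves Theorem \ref{T:CKS}(ii), since the $\ell^2$ norm of a summable sequence of positive numbers is strictly less than its sum. In that case $Y$ is the same operator as the one constructed coordinate by coordinate in \cite{CKS}.

\subsection{Decay of singular values}

We now prove \eqref{eq:main}. The argument is independent of Theorem \ref{T:lift}.

\begin{theorem}\label{T:decay}
Suppose that $\norm A\leq1$, that $B$ is self-adjoint with $\sigma(B)\subset[a,b]\subset(1,\infty)$, and that $\rank C=v<\infty$. Then $X$ is compact, and for all $\ell,m\geq1$,
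\[
s_{\ell+vm}(X)\leq\rho_m\,s_\ell(X)\leq4\exp\left(-\frac{\pi^2m}{2\ln(16\gamma)}\right)s_\ell(X).
\]
\end{theorem}

\begin{proof}
Take $\beta_1,\dots,\beta_m$ from Theorem \ref{T:scalar}. For $0\leq j\leq m$, put $P_j=\prod_{i=1}^j\varphi_{\beta_i}(A)$ and $Q_j=\prod_{i=1}^j\psi_{\beta_i}(B)$. Then $\norm{P_m}\leq1$ by Lemma \ref{L:step}(a), and $\norm{Q_m}\leq\rho_m$ because $B$ is self-adjoint. By Lemma \ref{L:step}(b), the operator
\[
F=X-P_mXQ_m=\sum_{j=1}^mP_{j-1}\bigl(X-\varphi_{\beta_j}(A)X\psi_{\beta_j}(B)\bigr)Q_{j-1}
\]
has rank at most $vm$. If $\rank R<\ell$, then $F+P_mRQ_m$ has rank less than $\ell+vm$, and so
\[
s_{\ell+vm}(X)\leq\norm{X-F-P_mRQ_m}=\norm{P_m(X-R)Q_m}\leq\rho_m\norm{X-R}.
\]
Take the infimum over $R$ and apply Lemma \ref{L:compare}. Finally, $\rho_m\to0$, so $X$ is a norm limit of operators of finite rank.
\end{proof}

The case $m=2k$ gives Theorem \ref{T:CKS}(iii), without the term $\norm X/(a-1)$. This completes the proof of Theorem \ref{T:CKS}.

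\section{Solving Sylvester equations}\label{S:adi}

Given shifts $\alpha_j,\beta_j$, the ADI method \cite{PR} passes from $X_{j-1}$ to $X_j$ by solving
\begin{equation}\label{eq:adi}
(A-\beta_jI)X_{j-1/2}=X_{j-1}(B-\beta_jI)+C,\qquad
X_j(B-\alpha_jI)=(A-\alpha_jI)X_{j-1/2}-C.
\end{equation}
Its convergence is the other application of lifting in \cite{CKS}, and it too can be proved directly.

\begin{theorem}\label{T:adi}
Suppose that $\norm A\leq1$ and that $B$ is self-adjoint with $\sigma(B)\subset[a,b]\subset(1,\infty)$. Let $X_0=0$ and $\alpha_j=1/\beta_j$.
\begin{enumerate}[{\rm (a)}]
\item If $\beta_1,\dots,\beta_m$ are as in Theorem \ref{T:scalar}, then $\norm{X-X_m}\leq\rho_m\norm X$.
\item If $\beta_j=(a+b)/2$ for all $j$, then $\norm{X-X_m}\leq\left(\dfrac{b-a}{a(a+b)-2}\right)^m\norm X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both equations in \eqref{eq:adi} hold with $X$ in place of every iterate. Subtracting, we obtain
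\[
X-X_j=\varphi_{\beta_j}(A)(X-X_{j-1})\psi_{\beta_j}(B).
\]
Lemma \ref{L:step}(a) now gives $\norm{X-X_m}\leq\norm X\max_{z\in[a,b]}\prod_{j=1}^m|\psi_{\beta_j}(z)|$, which proves (a). For (b), note that $|\beta_j-z|\leq(b-a)/2$ and $\beta_jz-1\geq a(a+b)/2-1$ on $[a,b]$.
\end{proof}

Part (b) is \cite[Theorem 5.2]{CKS} with the factor $1+\sqrt2/(a-1)$ removed.

\section{Conclusion}

Lifting and decay turn out to be independent, and both are elementary. Lifting amounts to a geometric series. In the decay estimate, the hypothesis on $A$ enters only through Lemma \ref{L:step}, and the rate comes from a Riemann sum.

Our exponent $2/(1+\lambda)$ exceeds the exponent $\theta$ of \cite{CKS} for every interval $[a,b]\subset(1,\infty)$, but it is not optimal. After a Cayley transform, Zolotarev's extremal function \cite[Section 3]{BT} gives the larger exponent $2\theta$, at the price of elliptic functions. We do not know whether an argument as short as that of Theorem \ref{T:scalar} can reach $2\theta$.

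\end{document}
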